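# On the closed-loop sample complexity of partially-connected recurrent neural network models and its application to predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partially-connected recurrent neural networks (RNNs) omit the links that a process flowsheet rules out, and their advantage has been analyzed through the generalization error. In this work, we ask how many samples the omitted links save once the loop is closed. We consider processes that are themselves single-layer RNNs with measured state, observed through one-step samples with bounded regressors and Gaussian noise. The task is to certify that a smooth time-invariant controller, of any order, is locally exponentially stabilizing. For every process and connectivity pattern, the number of samples needed at a polynomially small failure probability is the inverse square of the best achievable structured stability radius. This holds up to factors and terms polynomial in the dimension, and up to a fixed, arbitrarily small slack in the decay rate. In the same sense, the fully-connected sample size is the optimal quadratic cost of the whole linearized process. For a cascade, a Lyapunov-based predictive controller with a partially-connected model pays at most the cost of the hardest single unit. For identical stabilizable units in series, we find the exact exponential rate of the gap. In an example with $N$ units, the two architectures need $O(N\log N)$ and $4^{N+o(N)}$ samples, although their excess generalization errors differ by a factor of about two.

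*Keywords:* Partially-connected RNN; Sample complexity; Generalization error; Model predictive control; Robust stabilization

## 1. Introduction

When the units of a chemical process are arranged in series, a downstream unit cannot act on an upstream one. A partially-connected RNN encodes this fact by fixing the corresponding weights at zero (Wu et al., 2020). Alhajeri et al. (2023) argued that doing so lowers a Rademacher bound on the generalization error. They also reported simulations of two reactors under Lyapunov-based model predictive control (LMPC), in which the fully-connected model produced fluctuating trajectories and errors larger by about an order of magnitude.

The generalization error does not distinguish a spurious upstream-directed link from any other small modeling error. In closed loop the two are different, since that link creates a feedback path through the entire process. This raises a question that, to our knowledge, has not been posed: *how many samples does a given connectivity pattern save when the model is used to guarantee closed-loop stability?*

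The closest earlier results concern linear systems. Identification followed by robust or Riccati-based design gives upper bounds on the sample size (Dean et al., 2020; Simchowitz and Foster, 2020). Sparsity and cascade structure are known to improve the dependence of data requirements on the dimension (Fattahi et al., 2019; Mao et al., 2025). In the other direction, Tsiamis et al. (2022) and Zeng et al. (2023) constructed particular families for which learning a static stabilizing gain takes exponentially many samples. In the latter work the cause is one small uncertain input coefficient, which is the nearest antecedent of the spurious links studied here. Zeng et al. (2026) examined the benefits of dynamic feedback for co-stabilization, and Lee et al. (2026) gave system-dependent lower bounds for learning optimal LQG controllers. We are not aware of a lower bound for stabilization that is nearly tight at each individual plant, or that accounts for an arbitrary pattern of known zeros.

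Motivated by the above, we prove such a bound for controllers of every order, in the setting of Sections 2 and 3. Theorem 1 treats all connectivity patterns at a polynomially small failure probability. Theorems 2 and 3 make the answer explicit, at constant failure probability, for the fully-connected pattern and give an upper bound for cascades. The lower and upper bounds agree up to polynomial dependence on the dimension and a slack in the decay rate. Theorem 4 gives the exact exponent for identical stabilizable units in series.

The lower bounds combine a standard change of measure with the classical observation that simultaneous stabilization forces an analytic function to omit values (Tannenbaum, 1980; Blondel, 1994). The main new step shows that stabilizing a small random collection of real plants implies worst-case robustness to all complex perturbations with the same pattern, at a polynomially smaller radius and a slightly relaxed rate.

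Section 2 introduces the class of systems, and Section 3 the models and the data. Section 4 develops the sample complexity bounds. Section 5 presents the LMPC design, and Section 6 applies the results to units in series.

## 2. Preliminaries

### 2.1. Notation

The Euclidean norm is $|x|$, and $|x|_P^2=x^*Px$. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\max}$ is the largest modulus of an entry, $\|\cdot\|_1$ is the sum of the moduli of the entries, and $\operatorname{sr}(\cdot)$ is the spectral radius. We use $1/0=\infty$ and $1/\infty=0$.

### 2.2. Class of systems

We consider sampled processes of the form

$$x_{k+1}=A\sigma(x_k)+Bu_k=\Theta\varphi(x_k,u_k),\qquad \Theta=[A,B],\quad \varphi(x,u)=(\sigma(x),u), \tag{1}$$

where $x\in\mathbb R^n$ is measured, $u\in U\subset\mathbb R^p$, and $d=n+p$. The set $U$ is a compact neighborhood of the origin. The activation $\sigma$ acts entrywise, is $\mathcal C^1$ and 1-Lipschitz, and satisfies $\sigma(0)=0$ and $\sigma'(0)=1$. Examples are $\tanh$ and the identity. In the variable $h=\sigma(x)$, Eq. (1) is the usual recurrence $h_{k+1}=\sigma(Ah_k+Bu_k)$.

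### 2.3. Stabilizability

A *controller* $K$ is a real system $c_{k+1}=A_cc_k+B_cx_k$, $u_k=C_cc_k+D_cx_k$ of any finite order, including zero. The linearized closed loop has the matrix

$$\Lambda(\Theta,K)=\begin{bmatrix}A+BD_c&BC_c\\ B_c&A_c\end{bmatrix}.$$

We say that $K$ *stabilizes* $\Theta$ if $\operatorname{sr}\Lambda(\Theta,K)<1$. For real $\Theta$, this is equivalent to local exponential stability of the nonlinear loop. Time-invariant $\mathcal C^1$ controllers with an equilibrium at the origin are covered through their linearizations.

For $\beta>0$, define the optimal quadratic cost

$$J_\beta(\Theta)=\sup_{|x_0|=1}\ \inf_{u_0,u_1,\dots}\ \sum_{k\ge0}\beta^{-2k}|s_k|^2,\qquad s_k=(x_k,u_k),\quad x_{k+1}=\Theta s_k .$$

If it is finite, the Riccati equation for $(A/\beta,B/\beta)$ gives a matrix $P\succeq I$ with $\|P\|=J_\beta(\Theta)$ and a gain $L$ such that

$$|s|^2+\beta^{-2}|\Theta s|_P^2=|x|_P^2\qquad\text{for all } s=(x,Lx),\ x\in\mathbb C^n. \tag{2}$$

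## 3. Recurrent neural networks

### 3.1. Partially-connected RNNs

A *connectivity pattern* is a nonempty set $M$ of positions in an $n\times d$ matrix. We write $q=|M|$, and $\mathcal H_M$ for the real matrices supported on $M$.

Suppose the states and inputs are divided among $N$ units in series, where a unit may have no input. The pattern $M_b$ lets unit $i$ depend on the states and inputs of units $j\le i+b$. Thus $M_{\rm PC}=M_0$ is the partially-connected pattern and $M_{\rm FC}=M_{N-1}$ is the fully-connected one.

### 3.2. Training data and generalization error

**Assumption 1.** The process satisfies $\Theta\in\mathcal H_M$. The data are $m$ i.i.d. pairs $(\varphi_t,y_t)$ with $y_t=\Theta\varphi_t+\nu\xi_t$. Here $\varphi_t$ is the value of $\varphi$ at a random state and input whose law does not depend on $\Theta$, $\xi_t$ is an independent standard Gaussian vector, and $\nu>0$ is known.

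**Assumption 2.** The entries of $\varphi_t$ lie in $[-1,1]$, and $\Psi=\mathbb E[\varphi_t\varphi_t^T]\succeq\mu I$ for a known $\mu>0$.

Let $\hat\Theta$ be the least-squares model in $\mathcal H_M$, and let $\Gamma=\sum_t\varphi_t\varphi_t^T$. For $\delta\in(0,1)$, put

$$m_0=\left\lceil\frac{8d}{\mu}\log\frac{2d}{\delta}\right\rceil,\qquad \varepsilon_m=2\nu\sqrt{\frac{\log(4q/\delta)}{\mu m}} .$$

We call the data *exciting* if $\Gamma\succeq(\mu m/2)I$.

**Lemma 1.** *If $m\ge m_0$, the data are exciting with probability at least $1-\delta/2$. Given any exciting regressors, $\|\hat\Theta-\Theta\|_{\max}\le\varepsilon_m$ with probability at least $1-\delta/2$.*

**Proof.** Since $|\varphi_t|^2\le d$, the matrix Chernoff inequality (Tropp, 2012) gives $\mathbb P(\lambda_{\min}(\Gamma)<\mu m/2)\le de^{-\mu m/(8d)}$. Given the regressors, the rows of $\hat\Theta-\Theta$ are independent centered Gaussians. The free entries of row $i$ have covariance $\nu^2\Gamma_i^{-1}$, where $\Gamma_i$ is the corresponding principal submatrix of $\Gamma$. Each entry therefore has variance at most $2\nu^2/(\mu m)$, and a union bound finishes the proof. □

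**Remark 1.** Averaged over the training noise, the excess generalization error $\mathbb E_\varphi|(\hat\Theta-\Theta)\varphi|^2$ equals $\nu^2\sum_i\operatorname{tr}(\Psi_i\Gamma_i^{-1})$. By the two-sided matrix Chernoff inequality, this is $(1+o(1))\nu^2q/m$ in probability as $\mu m/(d\log 2d)\to\infty$. For $N$ units of equal size, the fully-connected error thus exceeds the partially-connected error by the asymptotic factor $2N/(N+1)<2$.

## 4. Closed-loop sample complexity

### 4.1. General considerations

Assumptions 1 and 2 hold throughout the rest of the paper.

**Definition 1.** A *design procedure* is a possibly randomized map that takes $m$ samples and either returns a controller or declines to answer. It is *$\delta$-reliable for $M$* if, for every process in $\mathcal H_M$, it returns a non-stabilizing controller with probability at most $\delta$.

**Definition 2.** The *closed-loop sample complexity* $m_*(\Theta,M)$ is the least $m\ge1$ for which some $\delta$-reliable procedure returns a controller with probability at least $1-\delta$ when the process is $\Theta$. It is infinite if there is no such $m$.

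The procedure in Definition 2 may be tailored to $\Theta$. Our lower bounds therefore apply even to a designer who has guessed the process and only needs to confirm the guess. The procedures in our upper bounds do not know $\Theta$.

**Definition 3.** For $\alpha\ge1$, the *best achievable structured stability radius* $r_\alpha(\Theta,M)$ is the supremum of the $r\ge0$ for which some controller satisfies $\operatorname{sr}\Lambda(\Theta+\Delta,K)<\alpha$ for all complex $\Delta$ supported on $M$ with $\|\Delta\|_{\max}\le r$. It is zero if there is no such $r$.

This is the value of a structured singular value synthesis problem (Doyle, 1982).

**Lemma 2.** *Let a procedure be $\delta$-reliable for $M$, and let $\Delta\in\mathcal H_M$. When the data come from $\Theta$, the probability that it returns a controller that does not stabilize $\Theta+\Delta$ is at most*

$$\delta+\frac{\sqrt m}{2\nu}\big(\mathbb E|\Delta\varphi|^2\big)^{1/2}\le\delta+\frac{\sqrt m}{2\nu}\|\Delta\|_1 .$$

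**Proof.** The probability is at most $\delta$ when the data come from $\Theta+\Delta$. The Kullback–Leibler divergence between the two data laws is $m\mathbb E|\Delta\varphi|^2/(2\nu^2)$. Apply Pinsker's inequality. □

For a fixed controller we have $\Lambda(\Theta+\Delta,K)=\Lambda(\Theta,K)+\mathcal B\Delta\mathcal C$, where

$$\mathcal B=\begin{bmatrix}I\\0\end{bmatrix},\qquad \mathcal C=\begin{bmatrix}I&0\\D_c&C_c\end{bmatrix}.$$

Put $\chi_\Theta(\zeta)=\det(I-\zeta\Lambda(\Theta,K))$ and $\Phi_\Theta(\zeta)=\zeta\,\mathcal C(I-\zeta\Lambda(\Theta,K))^{-1}\mathcal B$. Then $K$ stabilizes $\Theta$ exactly when $\chi_\Theta$ has no zero in $|\zeta|\le1$. In that case Sylvester's determinant identity gives

$$\chi_{\Theta+\Delta}(\zeta)=\chi_\Theta(\zeta)\det\big(I-\Delta\Phi_\Theta(\zeta)\big),\qquad|\zeta|\le1. \tag{3}$$

We use Schottky's theorem in the following form (Conway, 1978, Chapter XII). For each $\varrho<1$ there is a constant $S(\varrho)\ge1$ such that every holomorphic $f$ on the unit disc that satisfies $f(0)=0$ and omits the values $\pm1$ obeys $|f(\zeta)|\le S(\varrho)$ for $|\zeta|\le\varrho$.

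**Lemma 3.** *Let $a\in\mathbb R^n$, $g\in\mathbb R^d$ and $\tau>0$. If $K$ stabilizes $\Theta$ and $\Theta\pm\tau ag^T$, then $|g^T\Phi_\Theta(\zeta)a|\le S(\varrho)/\tau$ for $|\zeta|\le\varrho<1$.*

**Proof.** The function $f=\tau g^T\Phi_\Theta a$ is holomorphic on the disc and vanishes at zero. By Eq. (3), $1\mp f$ has no zeros there. □

The bound does not depend on the order or the gain of the controller. We also need two elementary facts about polynomials.

**Lemma 4.** *(a) Let $f$ be a complex polynomial of degree at most $n$, with $|f|\le1$ on the set $\mathcal T$ of the $n+1$ zeros of the Chebyshev polynomial $T_{n+1}$. For $k\ge1$, its coefficient of $t^k$ has modulus at most $2n^{k+1}/k!$.*

*(b) Let $G_1,\dots,G_q$ be independent and uniform on $[-1,1]$. Let $Q$ be a complex polynomial that is homogeneous of degree $k\ge1$ and affine in each variable, and let $a$ be one of its coefficients. Then $\mathbb P(|Q(G)|<|a|y^k)\le ky$ for $y>0$.*

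**Proof.** (a) Write $f=\sum_{j\le n}a_jT_j$. Discrete orthogonality on $\mathcal T$ gives $|a_j|\le2$. Chebyshev's differential equation gives $T_j^{(k+2)}(0)=(k^2-j^2)T_j^{(k)}(0)$, and hence $|T_j^{(k)}(0)|\le j^k$. Sum over $1\le j\le n$.

(b) Suppose that $a$ multiplies $G_1\cdots G_k$. Put $Q^{(j)}=\partial_1\cdots\partial_jQ$, so that $Q^{(0)}=Q$ and $Q^{(k)}=a$. We have $Q^{(j-1)}=G_jQ^{(j)}+R_j$, where neither $Q^{(j)}$ nor $R_j$ depends on $G_j$. Given the other variables, the event $|Q^{(j-1)}|<y|Q^{(j)}|$ confines $G_j$ to an interval of length at most $2y$. Its probability is therefore at most $y$. Take a union bound over $j$. □

### 4.2. Bounds for an arbitrary connectivity pattern

**Theorem 1.** *Let $M$ be any pattern and $\Theta\in\mathcal H_M$. For every $\delta\in(0,1)$,*

$$m_*(\Theta,M)\le m_0+\frac{16\nu^2\log(4q/\delta)}{\mu\,r_1(\Theta,M)^2}. \tag{4}$$

*If $\alpha>1$ and $\delta\le\delta_0:=1/(14(n+1)q)$, then*

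$$m_*(\Theta,M)\ge\frac{\nu^2}{C_\alpha\,n^6q^6\,r_\alpha(\Theta,M)^2},\qquad C_\alpha=\big(3360\,S(1/\alpha)\big)^2. \tag{5}$$

**Proof.** For Eq. (4), use the following procedure. If the data are exciting and some controller stabilizes every $\Theta'\in\mathcal H_M$ with $\|\Theta'-\hat\Theta\|_{\max}\le\varepsilon_m$, return one. Otherwise decline. The condition on the controller is open, so a measurable choice is the first such controller in an enumeration of those with rational entries. By Lemma 1 the procedure is reliable, and it answers with probability at least $1-\delta$ once $m\ge m_0$ and $2\varepsilon_m<r_1$.

For Eq. (5), suppose that a reliable procedure answers at $\Theta$ with probability at least $1-\delta$ from $m$ samples. Put

$$S=S(1/\alpha),\qquad\tau=\frac{\nu\delta_0}{\sqrt m},\qquad\eta=\frac{\tau}{Sq}.$$

*Step 1: one controller stabilizes many test plants.* Let $E_l=e_{i_l}e_{j_l}^T$, $1\le l\le q$, be the matrix units of $M$. Draw $G$ as in Lemma 4(b), independently of the data and the procedure, and set

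$$\Delta_{t,l}=t\eta\sum_{h\le l}G_hE_h .$$

The test plants are $\Theta+\Delta_{t,l-1}$ and $\Theta+\Delta_{t,l-1}\pm\tau E_l$, for $t\in\mathcal T$ and $1\le l\le q$. There are at most $3(n+1)q$ of them, and they include $\Theta$. Each is within $q\eta+\tau\le2\tau$ of $\Theta$ in $\|\cdot\|_1$. By Lemma 2, the procedure declines or fails to stabilize one of them with probability at most

$$\delta_0+6(n+1)q\,\delta_0\le\tfrac12 .$$

By Fubini's theorem, there is a fixed controller $K$ that stabilizes all the test plants for every $G$ in a set $\mathcal G$ of probability at least $1/2$. We work with this $K$ from now on.

*Step 2: the determinant is bounded at the nodes.* Fix $|\zeta|\le1/\alpha$ and let $Q(\Delta)=\det(I-\Delta\Phi_\Theta(\zeta))$. For $G\in\mathcal G$ and $t\in\mathcal T$, apply Eq. (3) and Lemma 3 at the plant $\Theta+\Delta_{t,l-1}$ to obtain

$$\left|\frac{\chi_{\Theta+\Delta_{t,l}}(\zeta)}{\chi_{\Theta+\Delta_{t,l-1}}(\zeta)}\right|=\Big|1-t\eta G_l\,e_{j_l}^T\Phi_{\Theta+\Delta_{t,l-1}}(\zeta)e_{i_l}\Big|\le1+\frac{\eta S}{\tau}=1+\frac1q .$$

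Multiplying over $l$ gives $|Q(\Delta_{t,q})|\le e$.

*Step 3: every coefficient of the determinant is bounded.* As a polynomial in the $q$ free entries, $Q$ has constant term 1 and degree at most $n$, and it is affine in each variable. Let $Q_k$ be its homogeneous part of degree $k$. Then $Q(\Delta_{t,q})=\sum_kt^k\eta^kQ_k(G)$, so Lemma 4(a) gives

$$\eta^k|Q_k(G)|\le2e\,n^{k+1}/k!\qquad(G\in\mathcal G,\ k\ge1).$$

Let $a$ be any coefficient of $Q_k$. By Lemma 4(b), $|Q_k(G)|\ge|a|(4k)^{-k}$ with probability at least $3/4$, and hence for some $G\in\mathcal G$. Using $k^k/k!\le e^k$, we get

$$|a|\eta^k\le2en(4en)^k\le(60n^2)^k. \tag{6}$$

*Step 4: worst-case robustness.* Let $\Delta$ be complex and supported on $M$, with $\|\Delta\|_{\max}\le r:=\eta/(120n^2q)$. By Eq. (6),

$$|Q(\Delta)-1|\le\sum_{k\ge1}\binom qk(2q)^{-k}\le e^{1/2}-1<1 .$$

This holds for every $|\zeta|\le1/\alpha$. By Eq. (3), $\chi_{\Theta+\Delta}$ has no zero in that disc, so $\operatorname{sr}\Lambda(\Theta+\Delta,K)<\alpha$. Consequently,

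$$r_\alpha\ge r=\frac{\nu}{1680\,S\,(n+1)n^2q^3\sqrt m}\ge\frac{\nu}{3360\,S\,n^3q^3\sqrt m},$$

which is Eq. (5). □

**Remark 2.** The radius $r_\alpha$ in Eq. (5) cannot be replaced by $r_1$. Take $n=2$, no input, the fully-connected pattern, and

$$A=\begin{bmatrix}1-h&1\\-h&1-h\end{bmatrix},\qquad h\downarrow0.$$

Both $1-\det A$ and $\det(I-A)$ equal $h+O(h^2)$, while $\det(I+A)\to4$. By the Jury test, real perturbations of size $ch$ preserve stability for a small constant $c$. The procedure above then gives $m_*=O(h^{-2})$. However, adding $2\mathrm ih^{3/2}$ to the lower left entry produces the unstable eigenvalue $1+\mathrm i\sqrt h+O(h^{3/2})$. Hence $r_1^{-2}\ge h^{-3}/4$.

### 4.3. Bound for fully-connected RNNs

**Theorem 2.** *For every $\Theta$, every $\alpha>1$ and every $\delta\le1/10$,*

$$m_*(\Theta,M_{\rm FC})\ge c_\alpha\frac{\nu^2J_\alpha(\Theta)}{d},\qquad c_\alpha=\frac{\alpha-1}{400\,\alpha^2S(\alpha^{-1/2})^2}. \tag{7}$$

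**Proof.** Suppose that $m$ samples suffice. Fix a unit vector $a\in\mathbb R^n$, draw an independent standard Gaussian vector $g\in\mathbb R^d$, and put $\tau=\nu/(10\sqrt{md})$ and $S=S(\alpha^{-1/2})$. For $\Delta=\pm\tau ag^T$, the mean over $g$ of $(\mathbb E_\varphi|\Delta\varphi|^2)^{1/2}$ is at most $\tau\sqrt d$. By Lemma 2, the procedure returns a controller that stabilizes all of $\Theta$ and $\Theta\pm\tau ag^T$ with probability at least $1-4\delta-1/10\ge1/2$. Some fixed $K$ therefore does so for a set of $g$ of probability at least $1/2$.

Write $\Phi_\Theta(\zeta)a=\sum_{k\ge0}\zeta^{k+1}s_k$. Here $s_k=(x_k,u_k)$ is the trajectory of the linearized loop from $x_0=a$ and $c_0=0$. For $g$ in the above set, Lemma 3 and Cauchy's estimate give

$$|g^Ts_k|\le S\alpha^{(k+1)/2}/\tau .$$

Since $\mathbb P(|g^Ts_k|<|s_k|/2)<1/2$, it follows that $|s_k|\le2S\alpha^{(k+1)/2}/\tau$ for each $k$. Hence

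$$\sum_{k\ge0}\alpha^{-2k}|s_k|^2\le\frac{4S^2\alpha^2}{(\alpha-1)\tau^2}=\frac{md}{c_\alpha\nu^2}.$$

As $a$ was arbitrary, the right-hand side bounds $J_\alpha(\Theta)$. □

**Remark 3.** Eqs. (5) and (7) do not rely on nearby plants that cannot be stabilized. If $(A,B)$ is controllable, they remain true when reliability is required only at controllable plants. In Theorem 2, a nonzero maximal minor of the controllability matrix is a nonzero polynomial in $g$, so the test plants are almost surely controllable. The same argument applies to $G$ in Theorem 1 whenever all $\Theta\pm\tau E_l$ are controllable. This excludes only finitely many values of $\tau$, which can be approached from below.

## 5. RNN-based model predictive control

In this section, we show that an LMPC in the style of Wu et al. (2019) nearly attains Eq. (7), and that partial connectivity replaces the cost of the process by the cost of one unit. We start with a routine Lyapunov estimate.

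**Lemma 5.** *Let $0<\beta<\beta_1<1$ and $J=J_\beta(\Theta)<\infty$.*

*(a) The gain $L$ of Eq. (2) stabilizes $\Theta+\Delta$ for every complex $\Delta$ with $J\|\Delta\|^2<1-\beta^2$.*

*(b) If $\Delta$ is real and $J\|\Delta\|^2\le(\beta_1^2-\beta^2)/2$, then $J_{\beta_1}(\Theta+\Delta)\le2J$.*

**Proof.** For $s=(x,Lx)$ we have $|(\Theta+\Delta)s|_P\le|\Theta s|_P+\sqrt J\|\Delta\||s|$. For $y\in(0,1]$, the Cauchy–Schwarz inequality and Eq. (2) give

$$|(\Theta+\Delta)s|_P^2\le\big(\beta^2+J\|\Delta\|^2/y\big)\big(|x|_P^2-(1-y)|s|^2\big).$$

Taking $y=1$ proves (a). Taking $y=1/2$ gives $\frac12|s|^2+\beta_1^{-2}|(\Theta+\Delta)s|_P^2\le|x|_P^2$, which telescopes to (b). □

Let $\Theta\in\mathcal H_{M_{\rm PC}}$. Denote by $s^l=(x^l,u^l)$ the state and input of unit $l$, by $\Theta_l=[A_{ll},B_{ll}]$ its own weights, and by $\bar d$ the largest dimension of an $s^l$. Fix $\beta\in(0,1)$, and put $\gamma=(1-\beta^2)/2$ and $\beta_1^2=1-\gamma$. The model is *accepted* if the data are exciting and

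$$\bar d^{\,2}\varepsilon_m^2\,J_{\beta_1}(\hat\Theta_l)\le\gamma/2\qquad(1\le l\le N). \tag{8}$$

For an accepted model, let $P_l$ and $L_l$ be the Riccati matrix and gain of $\hat\Theta_l$ at rate $\beta_1$. With any horizon $T\ge1$ and any continuous stage cost $\ell$, the LMPC applies the first input of a solution of

$$\min_{u_0,\dots,u_{T-1}\in U}\ \sum_{j=0}^{T-1}\ell(\tilde x_{j+1},u_j) \tag{9a}$$

$$\text{s.t.}\quad\tilde x_{j+1}=\hat\Theta\varphi(\tilde x_j,u_j),\qquad\tilde x_0=x, \tag{9b}$$

$$|s^l|^2+\beta_1^{-2}|\hat\Theta_l\varphi(s^l)|_{P_l}^2\le(1+\gamma/2)|x^l|_{P_l}^2,\qquad s^l=(x^l,u_0^l),\quad1\le l\le N. \tag{9c}$$

Eq. (9b) predicts with the whole model, while Eq. (9c) imposes one Lyapunov constraint per unit.

**Theorem 3.** *Let $\Theta\in\mathcal H_{M_{\rm PC}}$ and $\delta\in(0,1)$. Outside an event of probability at most $\delta/2$, acceptance implies that the LMPC of Eq. (9) is feasible near the origin and locally exponentially stabilizing. The same holds for the auxiliary controller $u^l=L_lx^l$. The model is accepted with probability at least $1-\delta$ once $m$ is at least each of the two terms in the resulting bound*

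$$m_*(\Theta,M_{\rm PC})\le m_0+\frac{32\,\nu^2\bar d^{\,2}\log(4q/\delta)}{\mu(1-\beta^2)}\,\max_lJ_\beta(\Theta_l). \tag{10}$$

**Proof.** By Lemma 1, acceptance together with $\|\hat\Theta-\Theta\|_{\max}>\varepsilon_m$ has probability at most $\delta/2$. We may therefore assume that the model is accepted and that $\|\hat\Theta_l-\Theta_l\|\le\bar d\varepsilon_m$.

For $u^l=L_lx^l$, Eq. (2) shows that the left-hand side of Eq. (9c) is $|x^l|_{P_l}^2+o(|x^l|^2)$. The auxiliary controller is thus feasible near the origin.

Now take any feasible input and put $V_l=|x^l|_{P_l}$. Using $|\varphi(s)|\le|s|$, Eq. (8), the Cauchy–Schwarz inequality and Eq. (9c), we obtain

$$|\Theta_l\varphi(s^l)|_{P_l}\le|\hat\Theta_l\varphi(s^l)|_{P_l}+\sqrt{\gamma/2}\,|s^l|\le\sqrt{(\beta_1^2+\gamma/2)(1+\gamma/2)}\;V_l=\bar\gamma V_l,$$

where $\bar\gamma=\sqrt{1-\gamma^2/4}<1$. Eq. (9c) also gives $|s^j|\le2V_j$. Since only upstream units act on unit $l$, the next state satisfies

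$$V_l^+\le\bar\gamma V_l+C\sum_{j<l}V_j$$

for some finite $C$. For $V=\sum_l\omega^lV_l$ we get $V^+\le(\bar\gamma+C\omega/(1-\omega))V$, which is a contraction for small $\omega>0$. A small sublevel set of $V$ is therefore invariant and feasible, and the state decays exponentially on it. In particular, returning the auxiliary controller upon acceptance is a reliable procedure.

Finally, the stated sample size gives $\bar d^{\,2}\varepsilon_m^2J_\beta(\Theta_l)\le\gamma/4$. On the two events of Lemma 1, Lemma 5(b) yields $J_{\beta_1}(\hat\Theta_l)\le2J_\beta(\Theta_l)$, so Eq. (8) holds. □

Treating the entire process as one unit and combining with Theorem 2 gives, for $\beta<1<\alpha$ and $\delta\le1/10$,

$$c_\alpha\frac{\nu^2}{d}J_\alpha(\Theta)\ \le\ m_*(\Theta,M_{\rm FC})\ \le\ m_0+\frac{32\,\nu^2d^2\log(4q/\delta)}{\mu(1-\beta^2)}J_\beta(\Theta). \tag{11}$$

Eqs. (10) and (11) answer the question of Section 1. With a fully-connected model, any downstream amplification that control cannot prevent must be paid for in samples. The bound for a partially-connected model does not involve the couplings between units at all.

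**Remark 4.** An LMPC law need not be differentiable. The lower bounds nevertheless apply to every LMPC design whose guarantee also covers a smooth auxiliary controller, as it does here. The stability region in Theorem 3 depends on the couplings and may be very small.

## 6. Application

We now evaluate the bounds analytically for $N\ge2$ units in series. The constants $\nu$ and $\mu$ do not depend on $N$.

### 6.1. Identical units in series

Let $Z$ be the $N\times N$ matrix with ones just below the diagonal, and let

$$A=I\otimes A_0+Z\otimes A_1,\qquad B=I\otimes B_0+Z\otimes B_1, \tag{12}$$

where $(A_0,B_0)$ is stabilizable. Put $A(z)=A_0+zA_1$ and $B(z)=B_0+zB_1$. Call $z\in\mathbb C$ *critical* if $[\lambda I-A(z),B(z)]$ loses row rank for some $|\lambda|\ge1$. Let $\rho$ be the least modulus of a critical point in the closed unit disc, with $\rho=1$ if there is none. These points form a compact set that does not contain zero, so $\rho>0$.

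**Theorem 4.** *Fix $\delta\in(0,1/2)$ and $\theta\in(0,\rho)$. There are $c,C>0$, independent of $N$ and $b$, such that the process of Eq. (12) satisfies*

$$c\,\rho^{-2b}\le m_*(\Theta,M_b)\le C\,N^2\log N\ \theta^{-2b}\qquad(0\le b\le N-1).$$

*Moreover,*

$$m_*(\Theta,M_{\rm PC})=O(N\log N),\qquad\lim_{N\to\infty}\frac1N\log m_*(\Theta,M_{\rm FC})=2\log\frac1\rho .$$

The proof uses geometric scalings and approximate eigenvectors, which are standard for Toeplitz matrices (Trefethen and Embree, 2005), and a Bézout identity as in the theory of systems over rings (Khargonekar and Sontag, 1982).

**Proof.** *Upper bound.* The matrix $R(z,\zeta)=[I-\zeta A(z),-\zeta B(z)]$ has full row rank for $|z|\le\theta$ and $|\zeta|\le1$. By compactness, this persists for $|\zeta|\le1/\beta$ with some $\beta<1$.

Consider the Banach algebra of power series that converge absolutely on this closed bidisc. Its maximal ideals are given by point evaluations, so finitely many elements without a common zero generate the unit ideal. Applying this to the maximal minors of $R$ and using Cramer's rule gives a right inverse

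$$Y(z,\zeta)=\sum_{k,j\ge0}Y_{kj}\zeta^kz^j,\qquad C_1:=\sum_{k,j}\beta^{-k}\theta^j\|Y_{kj}\|<\infty .$$

Since $R$ has real coefficients, we may replace each $Y_{kj}$ by its real part. Split $\sum_jY_{kj}z^j$ into state rows $X_k(z)$ and input rows $U_k(z)$. Then $RY=I$ reads

$$X_0(z)=I,\qquad X_{k+1}(z)=A(z)X_k(z)+B(z)U_k(z). \tag{13}$$

Multiply the state and input of unit $i$ by $\theta^i$. This replaces $Z$ by $\theta Z$ in Eq. (12). Substituting the nilpotent matrix $\theta Z$ for $z$ in Eq. (13) gives, from any $x_0$, a trajectory of the scaled linearization with $\sum_k\beta^{-k}|s_k|\le C_1|x_0|$. Hence the scaled linearization has $J_\beta\le C_1^2$ for all $N$.

The scaling multiplies block $(i,j)$ of a perturbation by $\theta^{i-j}$. A perturbation supported on $M_b$ therefore has scaled spectral norm at most $d\theta^{-b}\|\Delta\|_{\max}$. Lemma 5(a) gives

$$r_1(\Theta,M_b)\ge\frac{\sqrt{1-\beta^2}}{C_1d}\,\theta^b,$$

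and Eq. (4) gives the upper bound.

*Lower bound.* Since $m_*\ge1$, we may assume $\rho<1$ and $b\ge1$. Choose $|z|=\rho$, $|\lambda|\ge1$ and a row vector $v$ with $vA(z)=\lambda v$ and $vB(z)=0$. Normalize $v$ so that one entry equals 1, and put

$$w=(v,zv,\dots,z^bv,0,\dots,0).$$

Direct multiplication shows that $[\lambda w,0]-w\Theta$ vanishes except in the columns of unit $b+1$, where it equals $z^{b+1}v[A_1,B_1]$.

There is a real $\Delta$, supported on those columns and on the rows of units 1 and 2, such that $w\Delta$ equals this residual and $\|\Delta\|_1\le C_2\rho^b$. If $v$ and $z$ are real, place the residual in the row where $v$ equals 1. Otherwise $(v,zv)$ has an entry equal to 1 and a non-real entry. These two numbers span $\mathbb C$ over $\mathbb R$, so the corresponding two rows suffice. In either case, $\Delta\in\mathcal H_{M_b}$ and $C_2$ does not depend on $N$ or $b$.

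Now $w(\Theta+\Delta)=[\lambda w,0]$, so $\lambda$ is an eigenvalue of $\Lambda(\Theta+\Delta,K)$ for every $K$. Lemma 2 gives $1-\delta\le\delta+C_2\rho^b\sqrt{m_*}/(2\nu)$, which is the lower bound.

The limit follows by taking $b=N-1$ and letting $\theta\uparrow\rho$. The estimate for $M_{\rm PC}$ follows from Eq. (10), since a stabilizable unit has finite $J_\beta$ for some $\beta<1$. □

Thus each additional unit that a backward link may span multiplies the data requirement by asymptotically $\rho^{-2}$.

### 6.2. Closed-loop behavior of the fitted models

The gap is not only a matter of certification. Consider scalar units with $A=2I$ and $B=I-2Z$, so that each input also acts on the next unit. Here $\rho=1/2$. We give both least-squares models the same one-step predictive controller, which minimizes $|\hat\Theta\varphi(x,u)|^2$ over $u\in U$. When $\hat B$ is invertible, it equals $u=-\hat B^{-1}\hat A\sigma(x)$ near the origin.

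**Proposition 1.** *As $N\to\infty$, the probability that this controller stabilizes the true process tends*

*(a) to 1 for the partially-connected model, if $m/(N\log N)\to\infty$;*

*(b) to 0 for the fully-connected model, if $N^{11}\le m\le4^N/N^3$;*

*(c) to 1 for the fully-connected model, if $m\ge N^34^N$.*

**Proof.** Apply Lemma 1 with $\delta=1/N$. With probability tending to one, the errors $\Delta_A=\hat A-A$ and $\Delta_B=\hat B-B$ have entries of size at most $\varepsilon=O(\sqrt{\log N/m})$, and hence norms at most $N\varepsilon$. We work on this event. The linearized closed loop is

$$\Lambda=2I-B\hat B^{-1}\hat A=-\Delta_A+\Delta_B\hat B^{-1}\hat A. \tag{14}$$

In case (a), $\Lambda$ is triangular with diagonal entries $2-\hat A_{ii}/\hat B_{ii}=O(\varepsilon)$. In case (c), $\|B^{-1}\|\le2^N$ and $N\varepsilon2^N\to0$, so $\|\Lambda\|\to0$.

For (b), let $H$ be $\hat B$ without its first row and last column. The corresponding submatrix of $B$ has determinant $(-2)^{N-1}$ and singular values at least 1. Since $N^2\varepsilon\to0$, for large $N$ we have $\|H^{-1}\|\le2$ and $|\det H|\ge2^{N-2}$. Let $\psi$ be the scalar Schur complement of $H$ in $\hat B$. Block inversion gives

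$$|\det\hat B|=|\psi||\det H|,\qquad\hat B^{-1}=W_0+\psi^{-1}W_1,$$

where $W_0$ and $W_1$ have norm $O(1)$ and $W_1$ has rank one.

The number $\psi$ is $\hat B_{1N}$ minus a function of the other entries. Given the regressors and all other entries of $\hat\Theta$, the entry $\hat B_{1N}$ is Gaussian with variance $\nu^2/\Gamma_{dd}\ge\nu^2/m$. Hence $|\psi|\ge\nu/(N\sqrt m)$ outside a further event of probability at most $1/N$.

By Eq. (14), the two largest singular values of $\Lambda$ are then $O(N^2\sqrt{\log N})$ and $O(N\varepsilon)$. Their product is $o(N^{-2})$, because $m\ge N^{11}$. By Weyl's inequality, this product bounds the product of the two largest eigenvalue moduli. All eigenvalues but one therefore have modulus at most $1/N$. If $\Lambda$ were stable, we would have

$$|\det(2I-\Lambda)|\ge(2-1/N)^{N-1}\ge2^{N-2}.$$

On the other hand, $\det B=1$ and $|\det\hat A|\le(2+N\varepsilon)^N=O(2^N)$, so

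$$|\det(2I-\Lambda)|=\frac{|\det\hat A|}{|\det\hat B|}=O(N\sqrt m)=O(2^N/\sqrt N).$$

These estimates are incompatible for large $N$. □

Throughout the range in (b), both models have vanishing excess generalization error, and by Remark 1 the ratio of these errors tends to two. Yet with probability tending to one, the first stabilizes the process and the second does not.

### 6.3. Non-identical units and jacketed reactors

Neither identical units nor open-loop instability is needed for an exponential gap. Consider

$$x_1^+=a_1\sigma(x_1)+u,\qquad x_i^+=a_i\sigma(x_i)+\kappa_i\sigma(x_{i-1})\quad(2\le i\le N),$$

where subscripts denote units, $|a_i|\le1/2$ and $|\kappa_i|\ge2$. Each unit has $J_{3/4}\le9/5$, so $m_*(\Theta,M_{\rm PC})=O(N\log N)$ at fixed $\delta$. Start the linearization at $e_2$. After $N-2$ steps, the last state equals $\kappa_3\cdots\kappa_N$ whatever the input. Hence $J_\alpha(\Theta)\ge(2/\alpha)^{2(N-2)}$, and Theorem 2 gives $m_*(\Theta,M_{\rm FC})\ge4^{N-o(N)}$ for $\delta\le1/10$.

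By contrast, in the reactor train of Alhajeri et al. (2023), every reactor has its own heat input. Its Euler-discretized linearization, in the concentrations $C$ and temperatures $T$, has the form

$$C^+=A_{11}C+A_{12}T,\qquad T^+=A_{21}C+A_{22}T+B_2u,$$

with $A_{12}$ and $B_2$ diagonal and invertible. Choosing $u$ so that $T^+=-A_{12}^{-1}A_{11}C^+$ reaches the origin in two steps. If these matrices and the two inverses stay bounded as reactors are added, so does $J_\beta$. For a process of the form (1) with this linearization, Eqs. (10) and (11) show that both architectures need only polynomially many samples.

## 7. Conclusion

In this work, we determined the number of samples needed to certify local stabilization of an RNN process with a given connectivity pattern, up to polynomial dependence on the dimension and a slack in the decay rate. A fully-connected model pays for the optimal control cost of the whole process, whereas a partially-connected model of a cascade pays at most for its hardest unit. The difference can be exponential even when the generalization errors are comparable, and for identical stabilizable units its exponent is computed from a single unit and its coupling.

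The results assume a correctly specified model class, measured states, bounded regressors and Gaussian noise. The lower bounds concern smooth time-invariant controllers, and the one for arbitrary patterns requires a polynomially small failure probability. The polynomial factors have not been optimized.
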